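# Minimax Rates and the Optimal Reduced Dimension for Regularized CCA Tests under a Spiked Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak a dependence between two high-dimensional Gaussian vectors can be detected when it passes through the leading $m$ principal components of the second vector. The first vector has dimension comparable to the sample size $N$ and a well-conditioned covariance. The second has dimension at least of order $N$, and its covariance is a multiple of the identity plus $m$ spikes. Let $\delta$ be the signed relative distance of the weakest spike from the Baik–Ben Arous–Péché threshold, capped at one. Suppose that $k_*=m+N\max(-\delta,0)^3$ is at most a small multiple of $N$. Then the minimax separation rate for the largest squared canonical correlation is $(m/N)^{1/6}$ in the window $|\delta|\le(m/N)^{1/3}$, $|\delta|^{1/2}$ below it, and $(m/N)^{1/2}/\delta$ above it. The bounds are non-asymptotic and have no logarithmic factors. When the rate tends to zero, a test that projects on $k$ sample principal components can attain it only if $k$ is of order $k_*$. Maximizing a ridge-regularized largest root over $k$ attains it without knowledge of $m$ or $\delta$.

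**Keywords:** canonical correlation analysis; minimax testing; principal components; phase transition; ridge regularization.

## 1. Introduction

Two large groups of variables, such as two gene sets or the returns in two markets, are often thought to interact through a few latent factors of one group. It is then natural to replace that group by its leading sample principal components (PCs) before testing independence. Little is lost when the factors are strong. When they are weak, the sample PCs are nearly orthogonal to the population PCs. It is then unclear how many should be kept, or whether the factor structure helps at all.

We study these questions in the model of H. Li (2026),
$$
X=M\Lambda_m^TY+\Sigma_0^{1/2}Z_x,\qquad Y=\Sigma_y^{1/2}Z_y. \tag{1.1}
$$
Here $X\in\mathbb R^{p_1}$, $Y\in\mathbb R^{p_2}$, and $\Lambda_m$ contains the first $m$ eigenvectors of $\Sigma_y$. Throughout, $Z_x$ and $Z_y$ are independent standard Gaussian vectors. Centering a sample of size $n$ leaves, after an orthogonal change of basis, $N=n-1$ independent observations. We take these as the data and store them in the columns of $\mathbf X$ and $\mathbf Y$.

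Put $\Gamma=M(\Lambda_m^T\Sigma_y\Lambda_m)^{1/2}$ and $\Phi=\mathbf Y^T\Lambda_m(\Lambda_m^T\Sigma_y\Lambda_m)^{-1/2}$. The $N\times m$ score matrix $\Phi$ is standard Gaussian, and
$$
\mathbf X=\Gamma\Phi^T+\Sigma_0^{1/2}\mathbf Z_x .
$$
Independence is the hypothesis $H_0:\Gamma=0$.

Let $\mathbf P_k$ be the projection on the first $k$ right singular vectors of $\mathbf Y$. For $\lambda>0$, H. Li (2026) uses the trace and the largest eigenvalue of
$$
\mathbf F_{k\lambda}=\mathbf W_{k1}(\mathbf W_{k2}+\lambda I)^{-1},\qquad
\mathbf W_{k1}=\frac{\mathbf X\mathbf P_k\mathbf X^T}{k},\qquad
\mathbf W_{k2}=\frac{\mathbf X(I-\mathbf P_k)\mathbf X^T}{N-k}.
$$
That paper treats the trace for fixed $k$ and the largest root for $k$ proportional to $N$. It proves consistency when the retained PCs carry essentially all of a signal of size at least $\log N$. It leaves open whether its choice of $k$ is optimal.

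We find the best possible rate, and the order of $k$ needed to attain it, when $\Sigma_y$ has $m$ spikes of relative size at least $\theta$. With $\delta_\pm=\max(\pm\delta,0)$, define
$$
\delta=\min\{\theta\sqrt{N/p_2}-1,\ 1\},\qquad k_*=m+N\delta_-^3 .
$$
Under the conditions of Section 3, and provided $k_*/N$ is small, the smallest detectable value of $\|\Gamma\|_2^2$ has the following order.

| Regime | Minimax rate | Optimal order of $k$ |
|---|---|---|
| $\delta\le-(m/N)^{1/3}$ | $\lvert\delta\rvert^{1/2}$ | $N\lvert\delta\rvert^3$ |
| $\lvert\delta\rvert\le(m/N)^{1/3}$ | $(m/N)^{1/6}$ | $m$ |
| $\delta\ge(m/N)^{1/3}$ | $(m/N)^{1/2}/\delta$ | $m$ |

For example, take one spike with $\delta=-N^{-1/4}$. Keeping of order $N^{1/4}$ PCs detects signals of order $N^{-1/8}$. With $k$ fixed or proportional to $N$, no test based on $(\mathbf X,\mathbf P_k)$ has nontrivial worst-case power against a vanishing signal.

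Section 2 discusses earlier work. Section 3 states the lower bounds, and Section 4 gives upper bounds for the two regularized statistics. Section 5 treats the choice of $k$ from the data, and Section 6 describes the limits of the results. All proofs are in the Appendix.

## 2. Literature Review and Our Contribution

One line of work places no structure on the dependence. Ramdas et al. (2016) show that the squared Frobenius norm of the cross-covariance must then be at least of order $\sqrt{p_1p_2}/N$, which does not vanish in our setting. Bao et al. (2019) locate the phase transition of sample canonical correlations, and Johnstone and Onatski (2020) study likelihood ratios below it.

A second line concerns two views with correlated spikes. Keup and Zdeborová (2024), Z. Li (2025) and Du et al. (2026) study thresholds at fixed signal strengths and proportional dimensions. They show that two views can reveal spikes that neither reveals alone. Threshold curves of this kind suggest the exponent $1/2$ in the first row of our table, but fixed-strength results do not give rates when the signal and $\delta$ vanish with $N$.

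On the technical side, the transition at $\delta=0$ is due to Baik et al. (2005), and its effect on eigenvectors to Paul (2007). The closest work to our eigenvector estimates is Bloemendal et al. (2016). They found that sample PCs near the spectral edge are biased toward a subcritical spike, and they identified the profile of this bias. Their bounds allow non-Gaussian data, but fix the number of spikes and lose a factor $N^\varepsilon$. Bao and Wang (2022) obtain critical eigenvector laws for fixed-rank deformations of the Gaussian unitary ensemble.

Our contribution has three parts.

1. We prove a lower bound for all tests that is uniform in the spike size, in $m$ and in $p_2$, including the critical window.
2. We quantify the cost of keeping too few or too many PCs.
3. We show that the regularized statistics attain the lower bound, and that the largest root does so adaptively.

The lower bounds use the second-moment method (Ingster and Suslina, 2003), after revealing the magnitudes of the factor's coordinates in the sample PC basis. An integration by parts on the orthogonal group controls these magnitudes. Our resolvent estimate adapts the loop-equation method of Bourgade et al. (2022).

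## 3. Lower Bounds on the Detectable Signal

*Notation.* We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\ell_1$ for the largest eigenvalue, and $\preceq$ for the semidefinite order. Let $r=\min(N,p_2)$.

Fix $\kappa\ge2$. We impose the following conditions on Model (1.1).

**A1** *(Dimensions)* $\kappa^{-1}\le p_1/N\le\kappa$, $\ p_2\ge N/\kappa$, and $1\le m\le r/2$.

**A2** *(Bounded spectrum)* $\Sigma_0\succeq\kappa^{-1}I$ and $\Sigma_x=\Sigma_0+\Gamma\Gamma^T\preceq\kappa I$.

**A3** *(Spiked covariance)* $\Sigma_y=\sigma^2\{I+\Lambda_m\operatorname{diag}(\theta_1,\dots,\theta_m)\Lambda_m^T\}$, where $\sigma>0$ and every $\theta_i\ge\theta>0$.

There is no upper bound on $p_2$ or on the spikes. By A2, the largest squared canonical correlation $\|\Sigma_x^{-1/2}\Gamma\|_2^2$ is within a factor $\kappa$ of $\|\Gamma\|_2^2$.

### 3.1 Preliminaries on sample principal components

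For real $k\ge1$, define
$$
w_k=\delta_++(k/N)^{1/3},\qquad
\bar w_k=\begin{cases}w_k,&k\ge k_*,\\ (k/k_*)\,w_{k_*},&k<k_*.\end{cases}
$$
These quantities describe the fraction of a factor that the first $k$ sample PCs retain.

**Proposition 3.1.** *Assume A1 and A3. For each $\varepsilon\in(0,1)$ there is $L=L(\kappa,\varepsilon)$ such that each of the following holds with probability at least $1-\varepsilon$.*

*(i) If $\theta_1=\dots=\theta_m=\theta$, then $\operatorname{tr}(\Phi^T\mathbf P_k\Phi)\le LmN\bar w_k$ for all $1\le k\le r$.*

*(ii) For arbitrary spikes satisfying A3, $\Phi^T\mathbf P_k\Phi\succeq L^{-1}Nw_kI_m$ for all $Lk_*\le k\le r$.*

### 3.2 The main lower bound

Set
$$
\tau_k=\min\Big\{1,\frac{\sqrt{k/N}}{\bar w_k}\Big\},\qquad \tau_*=\tau_{k_*}.
$$
Up to absolute constants, $\tau_*$ is the rate in the table of Section 1. Since $w_k/k^{1/3}$ is nonincreasing,
$$
\tau_k\ge\min\Big\{1,\ \tau_*\max\big[(k_*/k)^{1/2},(k/k_*)^{1/6}\big]\Big\}. \tag{3.1}
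$$

**Theorem 3.2.** *Assume A1. For each $\varepsilon\in(0,1)$ there is $c=c(\kappa,\varepsilon)\in(0,1)$ with the following property. Let $\phi$ be a test of level $\alpha$ over the null distributions satisfying A2 and A3, let $1\le k\le r/2$, and suppose that one of the following holds.*

*(i) $0<\tau\le c\tau_*$, and $\phi$ is arbitrary.*

*(ii) $0<\tau\le c\tau_k$, and $\phi$ is a function of $(\mathbf X,\mathbf P_k)$.*

*(iii) $0<\tau\le c\tau_{\max(k,k_*)}$, and $\phi$ is a function of $(\mathbf X,\mathbf P_k,\mathbf P_{k+1},\dots,\mathbf P_r)$.*

*Then $\phi$ has power at most $\alpha+\varepsilon$ at some alternative with $\Sigma_0=I$, $\Sigma_y=I+\theta\Lambda_m\Lambda_m^T$, $\operatorname{rank}\Gamma=1$ and $\|\Gamma\|_2^2=\tau$.*

Part (ii) covers every function of $\mathbf W_{k1}$ and $\mathbf W_{k2}$. No choice of $\lambda$ or of another shrinkage rule can therefore repair a poor choice of $k$. Part (iii) also covers rules that select the reduced dimension from $\{k,\dots,r\}$ using these matrices.

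## 4. Power Analysis

Fix $\lambda>0$. Let $t_k=\operatorname{tr}\{\mathbf W_{k2}(\mathbf W_{k2}+\lambda I)^{-1}\}$ and $\hat\Omega_k=t_k/(N-k-t_k)$. The latter is the estimator denoted $\hat\Omega_1(\lambda)$ by H. Li (2026). Define
$$
\mathcal T_k=\frac{k\operatorname{tr}\mathbf F_{k\lambda}-k(N-k)\hat\Omega_k}{\sqrt{Nk}},\qquad
\mathcal R_k=\frac{k\,\ell_1(\mathbf F_{k\lambda})-(N-k)\hat\Omega_k}{\sqrt{Nk}},\qquad
\mathcal R_*=\max_{1\le k\le r/2}\mathcal R_k .
$$

We calibrate each statistic by random rotations (Langsrud, 2005). Its critical value is its conditional $(1-\alpha)$ quantile when computed from $(\mathbf XO,\mathbf Y)$, where $O$ is a Haar orthogonal matrix. The test rejects when the observed statistic exceeds this value. Under $H_0$ the rotation preserves the law of the data, so the level is at most $\alpha$ for every $N$.

**Lemma 4.1.** *Assume A1 and A2, and let $\Sigma_y$ be any positive definite matrix. For $\alpha,\varepsilon\in(0,1)$ there is $K=K(\kappa,\lambda,\alpha,\varepsilon)$ such that, for each $k\le r/2$, the following hold with probability at least $1-\varepsilon$. The three critical values are at most $K$, and*
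$$
\begin{aligned}
\sqrt{Nk}\,\mathcal T_k&\ge K^{-1}\|\Gamma\Phi^T\mathbf P_k\|_F^2-K\big(\sqrt{Nk}+k\|\Gamma\|_F^2\big),\\
\sqrt{Nk}\,\mathcal R_k&\ge K^{-1}\|\Gamma\Phi^T\mathbf P_k\|_2^2-K\big(\sqrt N+\|\Gamma\|_F^2\big).
\end{aligned}
$$

The lemma does not require the retained PCs to capture most of the signal. This matters near the threshold, where they capture a vanishing fraction of it.

**Theorem 4.2.** *Assume A1–A3. For $\alpha,\varepsilon\in(0,1)$ there is $L=L(\kappa,\lambda,\alpha,\varepsilon)$ such that the following hold whenever $Lk_*\le k\le N/L$.*

*(i) The test based on $\mathcal T_k$ has power at least $1-\varepsilon$ if $\|\Gamma\|_F^2\ge L\tau_k$.*

*(ii) The test based on $\mathcal R_k$ has power at least $1-\varepsilon$ if $\|\Gamma\|_2^2\ge L\tau_k$.*

Thus Theorem 3.2(ii) is sharp throughout this range of $k$.

## 5. Selection of the Reduced Dimension

The value $k_*$ is unknown in practice. The statistic $\mathcal R_*$ does not use it.

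**Theorem 5.1.** *Assume A1–A3. For $\alpha,\varepsilon\in(0,1)$ there is $L=L(\kappa,\lambda,\alpha,\varepsilon)$ such that, if $k_*\le N/L$, the test based on $\mathcal R_*$ has power at least $1-\varepsilon$ whenever $\|\Gamma\|_2^2\ge L\tau_*$.*

Together with Theorem 3.2(i), this identifies $\tau_*$ as the minimax separation rate for $\|\Gamma\|_2^2$. The alternatives in the lower bound have rank one, so Theorem 4.2(i) gives the same rate for $\|\Gamma\|_F^2$ when $k_*$ is known. If $\tau_*\to0$, then (3.1) shows that a test based on $(\mathbf X,\mathbf P_k)$ can be rate-optimal only when $k\asymp k_*$.

**Remark 5.1.** Adaptive tests often pay an iterated logarithm for searching over scales (Spokoiny, 1996). No such factor arises here, because the null tail bounds for $\mathcal R_k$ are summable over $k$.

**Remark 5.2.** In the example of Section 1, $k_*=1+N^{1/4}$ and $\tau_*\asymp N^{-1/8}$. By (3.1), $\tau_k\asymp1$ both for fixed $k$ and for $k\asymp N$.

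**Remark 5.3.** Section 6 of H. Li (2026) recommends a search restricted to $k\ge\min(0.01n,p_2)$. By Theorem 3.2(iii), the resulting tests need a signal of constant order in the worst case, whatever the spike size.

## 6. Discussion

In the spiked model, ridge regularization with PC truncation is rate-optimal once the reduced dimension is chosen well. Below the critical window, the right dimension is governed by the distance to the threshold and can be much larger than the number of factors.

The results give rates and do not identify constants. For $k<Lk_*$, and when $k_*$ is comparable to $N$, we prove only lower bounds. The lower bounds extend to any larger model class. The rate upper bounds use Gaussianity and the equality of the non-spiked eigenvalues of $\Sigma_y$. Whether they hold under an eigengap condition alone remains open.

## Appendix: Technical Proofs

### A.1 Basic facts

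Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $\kappa$. We use the following known results.

**(F1)** If $Z$ is a standard Gaussian matrix with $k$ columns and $A$ is symmetric, then with probability at least $1-2e^{-t}$,
$$
\|Z^TAZ-(\operatorname{tr}A)I_k\|_2\le C\{\sqrt{k+t}\,\|A\|_F+(k+t)\|A\|_2\}.
$$
This is the Hanson–Wright inequality on a net (Vershynin, 2018, Chapters 4 and 6). It extends to complex symmetric $A$ by taking real and imaginary parts.

**(F2)** If $Z$ is $p_2\times N$ standard Gaussian, $p_2\ge N/\kappa$ and $0<t\le1$, then (Ledoux and Rider, 2010)
$$
\mathbb P\{\|Z\|_2^2\ge(\sqrt N+\sqrt{p_2})^2+t\sqrt{Np_2}\}\le Ce^{-cNt^{3/2}}.
$$

**(F3)** If $Z$ is standard Gaussian and $\mathsf V=\mathsf V(Z)$ is a Lipschitz vector field, then (Bellec and Zhang, 2021)
$$
\mathbb E(\langle Z,\mathsf V\rangle-\operatorname{div}\mathsf V)^2\le\mathbb E\|\mathsf V\|^2+\mathbb E\|\nabla\mathsf V\|_F^2 .
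$$

**(F4)** If $b$ is uniform on the unit sphere of $\mathbb R^d$, the even moments of a coordinate are at most those of $N(0,1/d)$. Also, $\mathbb E(b^TAb)^2\le3(\operatorname{tr}A/d)^2$ for $A\succeq0$.

### A.2 Proof of Proposition 3.1

We may take $\sigma=1$. Then $\mathbf Y^T\mathbf Y=\sum_{i\le p_2}(1+\theta_i)g_ig_i^T$, where the $g_i$ are independent $N(0,I_N)$ vectors, $\theta_i=0$ for $i>m$, and $\Phi=(g_1,\dots,g_m)$. Put
$$
\beta=\sqrt{N/p_2},\qquad x=(m/N)^{1/3},\qquad H=\frac\beta N\mathbf Y^T\mathbf Y-(\beta+\beta^{-1}+2)I .
$$
Let $H_w$ be the same matrix with all $\theta_i=0$. Let $H_0$ be the matrix with the first $m$ summands deleted, which is independent of $\Phi$. Then
$$
H=H_0+VDV^T,
$$
where
$$
\Psi=\Phi^T\Phi/N,\qquad V=\Phi(N\Psi)^{-1/2},\qquad D=\beta\Psi^{1/2}\operatorname{diag}(1+\theta_i)_{i\le m}\Psi^{1/2}.
$$
The columns of $V$ are orthonormal.

For $z$ with $\eta=\operatorname{Im}z>0$, let $\zeta$ solve $\zeta+\zeta^{-1}=z+2$ with $|\zeta|>1$, and put $s(z)=-1/(\beta+\zeta)$. We have $\zeta-1\sim\sqrt z$ at zero and $\zeta\sim z$ at infinity. Hence, in the sector $|\operatorname{Re}z|\le\eta$,
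$$
|\zeta-1|\asymp\operatorname{Im}\zeta\asymp\sqrt\eta+\eta,\qquad|\beta+\zeta|\asymp1+\eta. \tag{A.1}
$$

**Step 1: A local law without logarithms.** Let
$$
G=(H_w-z)^{-1},\quad s_w=N^{-1}\operatorname{tr}G,\quad\Delta=s_w-s,\quad J=\frac{\beta^2}N\sum_ig_ig_i^T,\quad\chi=N^{-1}\operatorname{tr}(JG\bar G)\ge0 .
$$
Put $q=\beta z+(1+\beta)^2=(\beta+\zeta)(\beta+\zeta^{-1})$. Then $N^{-1}\operatorname{tr}(JG)=\beta+qs_w$, so $\operatorname{Im}(qs_w)=\eta\chi$.

Apply Gaussian integration by parts to $\beta N^{-2}\sum_i\mathbb E[g_i^TGg_i\bar\Delta]$, using
$$
\operatorname{div}_{g_i}(Gg_i)=\operatorname{tr}G-\frac\beta N\{(\operatorname{tr}G)g_i^TGg_i+g_i^TG^2g_i\},\qquad\nabla_{g_i}\Delta=-\frac{2\beta}{N^2}G^2g_i .
$$
Because $1+(z+2+2\beta)s_w+qs_w^2=\Delta(qs_w+\beta+\zeta)$, the result is
$$
\mathbb E\big[|\Delta|^2(qs_w+\beta+\zeta)\big]=-N^{-2}\mathbb E[\bar\Delta\operatorname{tr}(JG^2)]-2N^{-3}\mathbb E\operatorname{tr}(JG\bar G^2).
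$$
Taking imaginary parts gives
$$
\mathbb E\big[|\Delta|^2(\eta\chi+\operatorname{Im}\zeta)\big]\le\mathbb E\Big[\frac{\chi|\Delta|}N+\frac{2\chi}{N^2\eta}\Big]\le\mathbb E\Big[\eta\chi|\Delta|^2+\frac{9\chi}{4N^2\eta}\Big].
$$
Since $qs=-\beta-\zeta^{-1}$, we also have $\eta\chi\le\operatorname{Im}\zeta+|q||\Delta|$. Therefore $d=N\eta(\mathbb E|\Delta|^2)^{1/2}$ satisfies
$$
d^2\le\frac94\Big(1+\frac{|q|\,d}{N\eta\operatorname{Im}\zeta}\Big).
$$
By (A.1), $d\le C$ in the sector whenever $\eta\ge N^{-2/3}/2$. Let $G_0=(H_0-z)^{-1}$ and $s_0=N^{-1}\operatorname{tr}G_0$. As $H_w-H_0$ has rank $m$, interlacing gives, for the same $z$,
$$
\mathbb E|s_0-s|\le Cx^3/\eta. \tag{A.2}
$$

**Step 2: A bound at all scales.** Consider $z$ in the sector with $\eta\ge x^2/2$. We have $\|G_0\|_F^2=N\operatorname{Im}s_0/\eta$, and $\mathbb E\operatorname{Im}s_0\le C\min(\sqrt\eta,\eta^{-1})$ by (A.2). Apply (F1) to the traceless matrix $G_0-s_0I$, conditionally on $H_0$. The function
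$$
u(z)=|s_0-s|+N^{-1}\|\Phi^T(G_0-s_0I)\Phi\|_2
$$
then satisfies $\mathbb Eu(z)\le Cx^{3/2}\eta^{-1/4}(1+\eta)^{-3/4}$.

This function is subharmonic. Its maximum on the segment $[i\eta,2i\eta]$ is thus at most $C$ times its average over the $\eta/2$-neighborhood of the segment, and that neighborhood lies in the sector. Put
$$
e(\eta)=x^{5/4}\eta^{-1/8}(1+\eta)^{-3/4}.
$$
Summing over $\eta=2^jx^2$ yields
$$
\mathbb E\sup_{\eta\ge x^2}\frac{u(i\eta)}{e(\eta)}\le C\sum_{j\ge0}2^{-j/8}\le C .
$$

Let $Q=V^TG_0V$, so that $Q-s_0I=N^{-1}\Psi^{-1/2}\Phi^T(G_0-s_0I)\Phi\Psi^{-1/2}$. Markov's inequality, (F1) and (F2) provide $K=K(\kappa,\varepsilon)\ge1$ with the following property. If $Kx\le1/2$, then with probability at least $1-\varepsilon$,
$$
\begin{gathered}
\|\Psi-I\|_2\le Kx,\qquad\ell_1(H_0)\le Kx^2,\qquad\|H_0\|_2\le C,\\
|s_0(i\eta)-s(i\eta)|+\|Q(i\eta)-s(i\eta)I\|_2\le Ke(\eta)\quad\text{for all }\eta\ge x^2.
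\end{gathered}\tag{A.3}
$$
We work on this event. The case $Kx>1/2$ arises only in part (i) and is treated in Step 4.

**Step 3: The resolvent of the spiked matrix.** Let $B=D-\beta I$ and
$$
S=V^T(H-z)^{-1}V=(Q^{-1}+D)^{-1},\qquad S_\circ=(s^{-1}I+D)^{-1}=(B-\zeta I)^{-1}.
$$
Take $K_1$ large in terms of $K$, and let $z=i\eta$ with $(K_1x)^2\le\eta\le1$. Then $Ke(\eta)\le KK_1^{-5/4}\sqrt\eta$, so (A.1) and (A.3) give
$$
\operatorname{Im}s_0\asymp\sqrt\eta,\qquad c\sqrt\eta\,I\preceq\operatorname{Im}Q\preceq C\sqrt\eta\,I,\qquad\|Q+(1+\beta)^{-1}I\|_2\le C\sqrt\eta. \tag{A.4}
$$
They also give $\|S^{-1}-S_\circ^{-1}\|_2\le CKe(\eta)$ and $\|S_\circ\|_2\le C/\sqrt\eta$, whence $\|S\|_2\le2\|S_\circ\|_2$. Using $\operatorname{Im}S=-S^*(\operatorname{Im}S^{-1})S$, we obtain
$$
\|\operatorname{Im}S\|_2\le C\sqrt\eta\,\|S_\circ\|_2^2,\qquad\|S-S_\circ\|_2\le CKe(\eta)/\eta. \tag{A.5}
$$

For $\eta\ge1$, write $S-S_\circ=SQ^{-1}(Q-sI)s^{-1}S_\circ$. Here $S$ and $S_\circ$ have norm at most $1/\eta$, and $\operatorname{Im}Q\succeq(c/\eta)I$. Hence $\|S-S_\circ\|_2\le CKe(\eta)$. Moreover, the resolvent identity shows that both $S$ and $S_\circ$ are within $C/\eta^2$ of $(D-z)^{-1}$. We use the first bound on $[1,1/x]$ and the second on $[1/x,\infty)$. For $(K_1x)^2\le\eta\le1$, this gives
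$$
\eta\|(S-S_\circ)(i\eta)\|_2+\int_\eta^\infty\|(S-S_\circ)(iy)\|_2\,dy\le CKx. \tag{A.6}
$$

**Step 4: Proof of (i).** We first show that, for all $m\le k\le r$,
$$
\|\Phi^T\mathbf P_k\Phi\|_2\le LN\frac{w_k^3}{\delta^2+w_k^2}. \tag{A.7}
$$
Let $a\ge2$ be a large constant depending only on $\kappa$, and let $K_2$ be large in terms of $a$ and $K_1$. If $w_k>1/K_2$, then (A.7) follows from $\|\Phi\|_2^2\le C(\varepsilon)N$, which holds with probability $1-\varepsilon$ and also on (A.3). Since $w_k\ge x$, this covers the case $Kx>1/2$.

Otherwise, put $\eta=(K_2w_k)^2\le1$ and $\eta'=\eta/a$. Now $\delta<1$ and the spikes are equal, so
$$
\|B-(1+\delta)I\|_2\le CKx .
$$
We claim that the first $k$ eigenvalues of $H$ lie in $[-\eta,\eta]$.

The function $\eta'^2/(t^2+\eta'^2)-2\eta'^2/(t^2+\eta^2)$ is at most one, and is nonpositive for $|t|\ge\eta$. The number of eigenvalues of $H_0$ in $[-\eta,\eta]$ is therefore at least
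$$
N\eta'\{\operatorname{Im}s_0(i\eta')-2a^{-1}\operatorname{Im}s_0(i\eta)\}\ge N\eta'^{3/2}(c-Ca^{-1/2})\ge k .
$$
Since $H\succeq H_0$, this proves the lower half of the claim.

For $t\le\eta'/2$,
$$
\frac1{\eta-t}=\frac1{\eta'-t}-\frac{\eta-\eta'}{(\eta-t)(\eta'-t)}
\le-\operatorname{Re}\frac1{t-i\eta'}+\frac{4\eta'}{t^2+\eta'^2}-\frac{\eta}{4(t^2+\eta^2)}.
$$
As $\ell_1(H_0)\le\eta'/2$ and $a$ is large, (A.4) yields
$$
\|V^T(\eta-H_0)^{-1}V\|_2\le(1+\beta)^{-1}-c\sqrt\eta .
$$
Also $\|D\|_2\le1+\beta+CK\sqrt\eta/K_2$. The product of these two bounds is less than one for large $K_2$. Hence $H\prec\eta I$, and the claim follows.

The claim gives $\mathbf P_k\preceq2\eta\operatorname{Im}(H-i\eta)^{-1}$. Furthermore,
$$
\|S_\circ(i\eta)\|_2^{-1}\ge\max\{\operatorname{Im}\zeta,\ |\delta|-C\sqrt\eta\}\ge c(|\delta|+\sqrt\eta).
$$
Now (A.7) follows from (A.5).

It remains to compare (A.7) with $\bar w_k$. If $k\ge k_*/2$, the fraction in (A.7) is at most $w_k\le2\bar w_k$. If $m\le k<k_*/2$, then $N\delta_-^3>k_*/2$, and the fraction is at most $k/(N\delta^2)\le2\bar w_k$. This proves (i) for $k\ge m$. For $k<m$, use
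$$
\operatorname{tr}(\Phi^T\mathbf P_k\Phi)\le k\|\Phi^T\mathbf P_m\Phi\|_2,\qquad k\bar w_m=m\bar w_k .
$$

**Step 5: Proof of (ii).** Let $a\ge16$ be a large constant depending only on $\kappa$. Put $\eta=c_1(k/N)^{2/3}$, where $c_1\le1/a$ is small in terms of $a$. If $k\ge Lk_*$ with $L$ large, then $Kx\le1/2$ and $\sqrt\eta\ge\max(K_2x,\delta_-)$. By interlacing, (A.3) and (A.4), the number of eigenvalues of $H$ in $[-a\eta,\infty)$ is at most
$$
m+2Na\eta\operatorname{Im}s_0(ia\eta)\le CN(a\eta)^{3/2}\le k .
$$

Consider the smoothed step function
$$
h(t)=\frac2\pi\int_{-\infty}^{t/\eta}\frac{dv}{(1+v^2)^2}
=\frac12+\frac\eta\pi\operatorname{Re}\frac1{t-i\eta}+\frac1\pi\int_\eta^\infty\operatorname{Re}\frac1{t-iy}\,dy .
$$
It takes values in $[0,1]$, and $h(t)\le a^{-1}\eta^2/(t^2+\eta^2)$ for $t<-a\eta$. Hence, by (A.5),
$$
V^T\mathbf P_kV\succeq V^Th(H)V-a^{-1}\eta\operatorname{Im}S(i\eta)\succeq V^Th(H)V-Ca^{-1}\sqrt\eta\,I. \tag{A.8}
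$$

For $b>0$, the function $(b-\zeta(z))^{-1}$ is the Stieltjes transform of a probability measure $\nu_b$. Its density on $[-4,0]$ is
$$
\frac{\sqrt{-t(4+t)}}{2\pi\{(b-1)^2-bt\}},
$$
and for $b>1$ it has an atom of mass $1-b^{-2}$ at $(b-1)^2/b$. By (A.6) and the representation of $h$, the matrix $V^Th(H)V$ is within $CKx$ of the function $b\mapsto\int h\,d\nu_b$ applied to $B$.

Since $D\succeq(\beta+1+\delta)\Psi$, every eigenvalue $b$ of $B$ satisfies
$$
b\ge1+\delta-\sqrt\eta\ge1-2\sqrt\eta .
$$
If $b\le1+2\sqrt\eta$, the density gives $\nu_b([-\eta,0])\ge c\sqrt\eta$, and $\delta_+\le3\sqrt\eta$. If $b>1+2\sqrt\eta$, the atom has mass at least $\frac12\min(b-1,1)\ge c(\sqrt\eta+\delta_+)$. As $h\ge c$ on $[-\eta,\infty)$, both cases give $\int h\,d\nu_b\ge c(\sqrt\eta+\delta_+)$.

Choosing first $a$ and then $K_2$ large in (A.8), we conclude that $V^T\mathbf P_kV\succeq cw_kI$. Since $\Psi\succeq I/2$, part (ii) follows. ∎

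### A.3 Proof of Theorem 3.2

Take $\Sigma_0=I$ and $\Sigma_y=I+\theta\Pi$, where $\Pi=\Lambda_m\Lambda_m^T$ and $\Lambda_m$ is a Haar frame. Under the null, set $\Gamma=0$. Under the alternative, set $\Gamma=\sqrt\tau\,\xi e_1^T$, with $\xi$ independent and uniform on the unit sphere. With $f=\Phi e_1$, the alternative reads
$$
\mathbf X=\sqrt\tau\,\xi f^T+\mathbf Z_x .
$$
The pair $(\mathbf Y,\Lambda_m)$ has the same law under both hypotheses. It suffices to show that the two averaged rejection probabilities differ by at most $\varepsilon$.

**Step 1: A conditional second moment.** Let $\mathcal G\subset\sigma(\mathbf Y,\Lambda_m)$ be such that $\phi$ depends only on $\mathbf X$ and $\mathcal G$. Let $f'$ be a conditionally independent copy of $f$ given $\mathcal G$. Suppose that a $\mathcal G$-measurable variable $v$ satisfies
$$
\mathbb E[e^{t\langle f,f'\rangle}\mid\mathcal G]\le e^{t^2v/2}\quad\text{for all }t. \tag{A.9}
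$$
Let $\xi'$ be an independent copy of $\xi$. By (F4), if $\tau^2v<p_1$, the conditional likelihood ratio of $\mathbf X$ has null second moment
$$
\mathbb E[e^{\tau\langle\xi,\xi'\rangle\langle f,f'\rangle}\mid\mathcal G]\le\mathbb E[e^{\tau^2v\langle\xi,\xi'\rangle^2/2}\mid\mathcal G]\le(1-\tau^2v/p_1)^{-1/2}.
$$
The rejection probabilities therefore differ by at most
$$
\mathbb E\min\{1,\ 2\tau\sqrt{v/p_1}\}. \tag{A.10}
$$

**Step 2: The share of a single PC.** Write the singular value decomposition as $\mathbf Y=\sum_{j\le r}d_j\hat v_ju_j^T$, with $d_j$ decreasing. Put $\Pi_{ij}=\hat v_i^T\Pi\hat v_j$. Given $\mathbf Y$, the frame $\Lambda_m$ has density proportional to
$$
\exp\Big(\vartheta\sum_jd_j^2\Pi_{jj}\Big),\qquad\vartheta=\frac{\theta}{2(1+\theta)}, \tag{A.11}
$$
with respect to Haar measure.

Fix $j$, and let $\pi_{il}=\Pi_{il}/(\Pi_{11}+\dots+\Pi_{jj})$ for $i,l\le j$. For $i<j$, let $\partial$ be the derivative along rotations of $\Lambda_m$ in the plane of $\hat v_i$ and $\hat v_j$, oriented so that
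$$
\partial\Pi_{jj}=2\Pi_{ij}=-\partial\Pi_{ii},\qquad\partial\Pi_{ij}=\Pi_{ii}-\Pi_{jj}.
$$
These rotations fix the denominator of $\pi_{il}$. Haar invariance and (A.11) give
$$
\mathbb E[\partial F\mid\mathbf Y]=2\vartheta(d_i^2-d_j^2)\,\mathbb E[\Pi_{ij}F\mid\mathbf Y].
$$
The right side is nonnegative for $F=\pi_{ij}$ and for $F=\pi_{ij}\pi_{jj}$. Since $\pi_{ij}^2\le\pi_{ii}\pi_{jj}$, these two choices yield
$$
\mathbb E\pi_{jj}\le\mathbb E\pi_{ii},\qquad\mathbb E\pi_{jj}^2\le3\,\mathbb E[\pi_{ii}\pi_{jj}].
$$
Both inequalities also hold for $i=j$. Summing over $i\le j$ gives $\mathbb E\pi_{jj}\le1/j$, and then $\mathbb E\pi_{jj}^2\le3/j^2$.

Because $\|\Phi^Tu_j\|^2=d_j^2\Pi_{jj}/(1+\theta)$ and the $d_j$ decrease,
$$
\|\Phi^Tu_j\|^2\le\pi_{jj}\operatorname{tr}(\Phi^T\mathbf P_j\Phi).
$$
Let $\mathcal E$ be the event that the inequalities of Proposition 3.1(i) hold, with $L$ chosen so that $\mathbb P(\mathcal E^c)\le\varepsilon/2$. This event is determined by $(\mathbf Y,\Pi)$. Given that pair, $\Lambda_me_1$ is uniform on the unit sphere of the range of $\Pi$. Writing $f_j=u_j^Tf$, we deduce from (F4) that
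$$
\mathbb E[1_{\mathcal E}f_j^4]\le9L^2N^2\frac{\bar w_j^2}{j^2},\qquad
\mathbb E[1_{\mathcal E}\|\mathbf P_kf\|^4]\le3L^2N^2\bar w_k^2. \tag{A.12}
$$

**Step 3: The three cases.** In this step $C$ may depend on $\varepsilon$. Since $w_j\le w_k(j/k)^{1/3}$ for $j\ge k$, we have $\sum_{j>k}w_j^2/j^2\le Cw_k^2/k$.

For (i), let $\mathcal G$ be generated by $\mathbf Y$ and $|f_1|,\dots,|f_r|$. Reflecting $\Lambda_m$ in $\hat v_j^\perp$ preserves (A.11) and changes only the sign of $f_j$. The signs in $f=\sum_jf_ju_j$ are thus conditionally independent and uniform. So (A.9) holds with $v=\sum_jf_j^4$, and (A.12) gives
$$
\mathbb E[1_{\mathcal E}v]\le CN^2\sum_j\frac{\bar w_j^2}{j^2}\le CN^2\frac{w_{k_*}^2}{k_*}\le\frac{CN}{\tau_*^2}.
$$

For (ii), let $\mathcal G$ be generated by $\mathbf P_k$, $\|\mathbf P_kf\|$ and $\|f\|$. The joint law of $(\mathbf Y^T\mathbf Y,f)$ is invariant under orthogonal maps of $\mathbb R^N$. Hence $\mathbf P_kf$ and $(I-\mathbf P_k)f$ are conditionally independent and uniform on their spheres. By (F4), we may take
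$$
v=\frac{\|\mathbf P_kf\|^4}k+\frac{\|f\|^4}{N-k},\qquad\text{and then}\qquad
\mathbb E[1_{\mathcal E}v]\le C\Big(\frac{N^2\bar w_k^2}k+N\Big)\le\frac{CN}{\tau_k^2}.
$$

For (iii), the case $k\le k_*$ follows from (i). For $k>k_*$, let $\mathcal G$ be generated by $(\mathbf P_j)_{j\ge k}$, $\|\mathbf P_kf\|$ and $(|f_j|)_{j>k}$. The same invariance allows
$$
v=\frac{\|\mathbf P_kf\|^4}k+\sum_{j>k}f_j^4 ,
$$
and again $\mathbb E[1_{\mathcal E}v]\le CN/\tau_k^2$.

In each case, (A.10) is at most $\varepsilon/2+Cc$, where $c$ is the constant in the theorem. Choosing $c$ small completes the proof. ∎

### A.4 Proof of Lemma 4.1

Constants may now depend on $\kappa,\lambda,\alpha,\varepsilon$. Let $n_2=N-k$, and let $U$ and $U_\perp$ be orthonormal bases of the ranges of $\mathbf P_k$ and $I-\mathbf P_k$. Conditionally on $\mathbf Y$,
$$
\mathbf XU=B_1+\Sigma_0^{1/2}Z_1,\qquad\mathbf XU_\perp=B_2+\Sigma_0^{1/2}Z_2 ,
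$$
where $B_1=\Gamma\Phi^TU$, $B_2=\Gamma\Phi^TU_\perp$, and $Z_1,Z_2$ are independent standard Gaussian matrices. Put $A=\mathbf XU_\perp/\sqrt{n_2}$ and $R=(AA^T+\lambda I)^{-1}$. Then $\sqrt{Nk}\,\mathcal T_k$ and $\sqrt{Nk}\,\mathcal R_k$ are the trace and the largest eigenvalue of
$$
(\mathbf XU)^TR(\mathbf XU)-n_2\hat\Omega_kI_k. \tag{A.13}
$$

The event $\mathcal A=\{\|\mathbf X\|_2^2\le CN\}$ has probability as close to one as we wish. On it, $R\succeq cI$ and $1-t_k/n_2\ge c$ for every $k\le r/2$.

**Step 1: The centering.** Define
$$
E_k=t_k-(1-t_k/n_2)\operatorname{tr}(R\Sigma_0)=(1-t_k/n_2)\{n_2\hat\Omega_k-\operatorname{tr}(R\Sigma_0)\}.
$$
Let $\mathsf V=\Sigma_0^{1/2}RA/\sqrt{n_2}$, viewed as a function of $Z_2$. Then
$$
t_k=\operatorname{tr}(A^TRA)=\langle Z_2,\mathsf V\rangle+\langle B_2,RA\rangle/\sqrt{n_2}.
$$
The matrix $RA$ has bounded spectral norm. Its differential is
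$$
d(RA)=R(dA)(I-A^TRA)-RA(dA)^TRA,
$$
so $A\mapsto RA$ is $C$-Lipschitz in Frobenius norm. It follows that $\|\mathsf V\|_F\le C$ and $\|\nabla\mathsf V\|_2\le C/N$. As $Z_2$ has $p_1n_2$ entries, $\|\nabla\mathsf V\|_F\le C$. The same differential gives
$$
\operatorname{div}\mathsf V=(1-t_k/n_2)\operatorname{tr}(R\Sigma_0)-\|\mathsf V\|_F^2 .
$$

Next consider $\langle B_2,RA\rangle/\sqrt{n_2}$. Replacing $A$ by $A-B_2/\sqrt{n_2}$ throughout $RA$ changes it by at most $C\|B_2\|_F^2/N$. The resulting function of $Z_2$ is odd and $C\|B_2\|_F/N$-Lipschitz. Therefore (F3) and the Gaussian Poincaré inequality give
$$
\mathbb E[E_k^2\mid\mathbf Y]^{1/2}\le C(1+\|B_2\|_F^2/N). \tag{A.14}
$$
In particular, $\mathbb E|E_k|\le C(1+\|\Gamma\|_F^2)$. On $\mathcal A$ we have $|n_2\hat\Omega_k-\operatorname{tr}(R\Sigma_0)|\le C|E_k|$.

**Step 2: The two inequalities.** Given $(\mathbf Y,Z_2)$, the trace of $(\mathbf XU)^TR(\mathbf XU)$ has mean
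$$
\operatorname{tr}(B_1^TRB_1)+k\operatorname{tr}(R\Sigma_0)
$$
and variance at most $C(Nk+\|B_1\|_F^2)$. Apply Chebyshev's inequality and Step 1, and use $R\succeq cI$. The term of order $\|B_1\|_F$ is absorbed by $C\|B_1\|_F\le(c/2)\|B_1\|_F^2+C'$. This proves the bound for $\mathcal T_k$.

For $\mathcal R_k$, evaluate (A.13) at a leading right singular vector of $B_1$. The same argument then applies with a single column.

**Step 3: The critical values.** First let $\Gamma=0$. Steps 1 and 2 show that $\mathcal T_k$ is uniformly bounded in probability. By (F1) with $t=uk$, and by (A.14),
$$
\mathbb P(\mathcal A,\ \mathcal R_k>Cu)\le2e^{-uk}+\frac{C}{u^2Nk},\qquad u\ge1 .
$$
Summing over $k$ gives $\mathbb P(\mathcal A,\ \mathcal R_*>Cu)\le C/u^2$.

Now let $\Gamma$ be arbitrary. The rotated statistics depend on $\mathbf X$ and the projections $O\mathbf P_kO^T$. These projections are independent of $\mathbf X$, whose columns are independent $N(0,\Sigma_x)$ vectors. The rotated statistics thus have their null laws with $\Sigma_0$ replaced by $\Sigma_x$. By Markov's inequality, a critical value exceeds $K$ with probability at most $\alpha^{-1}$ times the null probability that the statistic exceeds $K$. This is small for large $K$. ∎

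### A.5 Proof of Theorems 4.2 and 5.1

Apply Proposition 3.1(ii) and Lemma 4.1 with $\varepsilon/2$, and call their constants $L_0$ and $K$. Take $L\ge\max(L_0,2\kappa)$, so that $k\le r/2$. In either norm,
$$
\|\Gamma\Phi^T\mathbf P_k\|^2\ge L_0^{-1}Nw_k\|\Gamma\|^2,\qquad\text{and}\qquad Nw_k\tau_k=\sqrt{Nk}.
$$

For the trace, $k\le N/L$ implies $k\le L^{-2/3}Nw_k$. For large $L$, the term $Kk\|\Gamma\|_F^2$ is then at most half of the signal term, and
$$
\mathcal T_k\ge L/(2KL_0)-K .
$$
For the largest root, $\|\Gamma\|_F^2\le\kappa m\le\kappa\sqrt{Nk}$, so
$$
\mathcal R_k\ge L/(KL_0)-K(1+\kappa).
$$
Both bounds exceed $K$ for large $L$. This proves Theorem 4.2.

For Theorem 5.1, keep this $L$ and take $k=\lceil Lk_*\rceil$. If $k_*\le N/(2L^2)$, then $k\le N/L$ and $\tau_k\le\sqrt{2L}\,\tau_*$. Hence $\|\Gamma\|_2^2\ge2L^2\tau_*$ implies $\mathcal R_*\ge\mathcal R_k>K$ on the same event. The critical value of $\mathcal R_*$ is at most $K$ there, so the theorem holds with constant $2L^2$. ∎
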